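# Who Pays for Fairness in Decentralized Matching Markets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of fair admissions in a decentralized matching market where students' preferences depend on an unknown state. Dai and Jordan proposed a fair cutoff strategy, calibrated decentralized matching (CDM), and showed that the payoff-maximizing oracle strategy can be unfair. We ask what the fair strategy costs once the whole market responds, and who bears the cost. At uncertainty level $\sigma$, a college facing fixed rivals loses only $O(\sigma^2)$ by being fair. In equilibrium there is an effect of order $\sigma$, which we compute exactly for any number of heterogeneous colleges. In symmetric markets where the state represents popularity, fairness benefits students at the colleges' expense. If the college-specific fit has a log-concave density, then each rival of a college that turns fair loses more than that college does. We characterize the fit distributions for which this always holds. For every other fit distribution, there is a market in which all colleges prefer unfair decentralized matching to a stable clearinghouse.

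## 1 Introduction

A decision rule that is learned from data can be judged in two ways. One may freeze the environment that produced the data and compare the rule with its best alternative. One may also let the other participants adapt and compare the resulting equilibria. In this paper we show that, for fair admission rules, the two tests give answers of different orders of magnitude. They also disagree about who bears the cost.

Our running example is college admissions. Agents (colleges) simultaneously pull arms (make offers to students), and each arm accepts its favorite offer. An agent values an arm by the sum of a public score and a private fit. It pays a penalty for exceeding its quota, and it does not know how popular it will be this year. Dai and Jordan (2021a) describe two strategies for this market. CDM pulls all arms whose utility exceeds a calibrated cutoff, so no arm has justified envy. The oracle earns more by holding high-scoring arms to a stricter standard, because their acceptance depends more on the state.

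An agent that gives up the oracle for CDM exchanges marginal arms with low scores for marginal arms with high scores. It is nearly indifferent to this exchange, but its rivals are not. They also pull the high-scoring arms, and they value some of those arms far above their own cutoffs. We measure this externality, together with the adjustment of cutoffs that follows it.

### 1.1 Related Work

**Decentralized College Admissions.** The closest work is that of Che and Koh (2016). They showed that two colleges facing aggregate uncertainty overweight fit in equilibrium, that the outcome is unfair, and that centralization may hurt some college. Dai and Jordan (2021a) extended the oracle to many agents and introduced CDM. Dai and Jordan (2021b) described a qualitative tradeoff between payoff and fairness in multi-stage markets. To our knowledge, the equilibria generated by the two strategies have not been compared, and the division of the cost among agents has not been studied.

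**Simultaneous Offers.** Epstein and Ma (2024) proved approximation guarantees for value-ordered offers by one firm whose candidates accept independently. By contrast, our acceptances share a common state and depend on the rivals' strategies.

**Algorithmic Monoculture.** Peng and Garg (2024) showed that a common ranking of applicants gives more of them their first choice. The arms' side of Theorem 4 rests on a similar mechanism. Baek et al. (2026) compared naive and strategic interviewing without aggregate uncertainty. In their model, strategic behavior raises the number of hires and helps both sides. In ours, the fair rule is almost a best response and leaves the number of matches unchanged to first order.

**Equilibrium Incidence.** We borrow three ideas from economic theory. Second-order private losses can have first-order market effects (Akerlof and Yellen, 1985). A cost shared by competitors can raise their profits (Seade, 1985). Incidence often turns on log-concavity (Weyl and Fabinger, 2013).

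### 1.2 Contributions and Outline

Section 2 sets up the model. Our results are as follows.

- We prove a quadratic bound on the cost of fairness to a single agent (Theorem 1). We then derive the exact first-order payoffs in every equilibrium, for any mixture of CDM and oracle agents (Theorem 2).
- We show that the first-order cost is positive for two arbitrary agents, and for any number of symmetric agents whose states represent popularity (Theorem 3). In the symmetric case we also prove a welfare comparison at every level of uncertainty (Theorem 4).
- We find one index of the fit distribution that gives the sharp upper bound on the cost. The same index decides whether rivals always pay more than the fair agent, and whether agents can profit from uncertainty without matching fewer arms (Theorem 5).

Section 5 gives two examples, and Section 6 discusses limitations. The proofs are in Appendix A.

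## 2 Decentralized Matching under Uncertain Preferences

We use the model of Dai and Jordan (2021a) with a continuum of arms, as in Che and Koh (2016). Agents know the distribution of the state and their acceptance probabilities, which corresponds to unlimited historical data.

### 2.1 Latent Utility

There are $m\ge2$ agents $P_1,\dots,P_m$ and a unit mass of arms. An arm has utility $u_i=v+e_i$ for $P_i$. The score $v\sim F$ and the fits $e_i\sim G_i$ are independent and lie in $[0,1]$. The density $g_i$ of $e_i$ is positive and Lipschitz on $[0,1]$, and zero elsewhere. Write
$$\bar G_i(x)=\mathbb P(e_i\ge x),\qquad R_i(x)=\mathbb E(e_i-x)^+ .$$
Agent $P_i$ has quota $q_i>0$ and marginal penalty $\gamma_i>2$, and $\sum_iq_i<1$.

### 2.2 Uncertain Preferences

The state $\omega$ is a random probability distribution on the $m!$ rankings of the agents. We assume that its mean $\bar\omega$ ranks each agent first with positive probability. At *uncertainty level* $\sigma\in[0,1]$, the arms' rankings have distribution $\omega^\sigma=(1-\sigma)\bar\omega+\sigma\omega$ and are independent of scores and fits.

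A strategy of $P_i$ is a set $\mathcal B_i$ of pairs $(v,e_i)$, chosen before the state is known. We identify strategies that differ on a null set. Let $p_i(v)$ be the probability that $P_i$ pulls an arm with score $v$. A pulled arm accepts with probability
$$\pi_i(\omega,v)=\sum_r\omega^\sigma(r)\prod_{k\text{ above }i\text{ in }r}(1-p_k(v))=a_i(v)+\sigma\zeta_i(\omega,v).\tag{1}$$
Here $a_i=\mathbb E\pi_i$ is bounded away from zero, $\mathbb E\zeta_i=0$, and $|\zeta_i|\le1$. Both $a_i$ and $\zeta_i$ are polynomials in the rivals' pulling probabilities. The enrollment is $N_i=\int p_i\pi_i\,dF$, and the expected payoff is
$$\mathcal U_i=\int a_i\,\mathbb E[u_i\mathbf 1_{\mathcal B_i}\mid v]\,dF-\gamma_i\,\mathbb E(N_i-q_i)^+ .\tag{2}$$

### 2.3 Fair and Oracle Strategies

A strategy creates no justified envy exactly when it is a *cutoff* $\{u_i\ge b\}$ with a constant $b\in[0,2]$. The mean calibration of CDM selects a cutoff to maximize Eq. (2), so we use *CDM* to mean a best response among cutoffs. The *oracle* is the best response among all strategies. The following lemma restates the known form of the oracle (Che and Koh, 2016; Dai and Jordan, 2021a), allowing for ties at the quota.

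**Lemma 1.** *Given the rivals' strategies, the oracle exists and is unique. A strategy is the oracle if and only if it equals $\{u_i\ge t_i(v)\}$, where, for some function $\phi_i$ of the state,*
$$t_i=\gamma_i\frac{\mathbb E[\pi_i\phi_i]}{a_i},\qquad \mathbf 1\{N_i>q_i\}\le\phi_i\le\mathbf 1\{N_i\ge q_i\}.\tag{3}$$
*Moreover, $|t_i-\lambda_i|\le\gamma_i\sigma$, where $\lambda_i=\gamma_i\mathbb E\phi_i$.*

For a set $J$ of agents, a *$J$-equilibrium* is a profile in which the agents in $J$ play the oracle and the others play CDM. We call it a *CDM equilibrium* if $J$ is empty, and an *oracle equilibrium* if $J$ contains all agents.

## 3 The Cost of Fairness

### 3.1 A Single Agent

We first hold the rivals fixed.

**Theorem 1.** *For any strategies of the rivals and any $\sigma\in[0,1]$, the payoff of the oracle exceeds that of CDM by at most $\frac12\|g_i\|_\infty\gamma_i^2\sigma^2$.*

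An agent that compares the two strategies on its historical data would therefore find fairness nearly free when uncertainty is small.

### 3.2 Market Equilibrium

Let $D_i(b)$ be the expected enrollment of $P_i$ under a vector of cutoffs $b$. It does not depend on $\sigma$. Let $b^0$ solve $D(b^0)=q$, so that $b^0$ gives a stable matching of the market without uncertainty. In all first-order formulas, $p_i$, $a_i$ and $\zeta_i$ are evaluated at $b^0$.

We call the market *regular* if the following conditions hold.

- **(R1)** The interval $\bigcap_i(b_i^0-1,b_i^0)$ contains at least two points of the support of $F$. Near each of the points $b_i^0-1$ and $b_i^0$, the distribution $F$ has a bounded density.
- **(R2)** Each enrollment shock $Z_i=\int p_i\zeta_i\,dF$ has no atoms, and $\mathbb P(Z_i>z)=b_i^0/\gamma_i$ has a unique solution $z_i$.

Let $\langle f\rangle_k=\int f(v)g_k(b_k^0-v)\,dF$ denote the integral of $f$ over the marginal arms of $P_k$. Define
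$$S_i(v)=R_i(b_i^0-v),\qquad d_{ik}=-\frac{\partial a_i}{\partial p_k}\ge0,\qquad \mathcal U_i^0=b_i^0q_i+\int a_iS_i\,dF .$$
Here $S_i$ is the expected surplus above the cutoff, $d_{ik}$ is the rate at which $P_k$ takes arms from $P_i$, and $\mathcal U_i^0$ is the payoff without uncertainty. Finally, let
$$h_i=\gamma_i\frac{\mathbb E[\zeta_i\mathbf 1\{Z_i>z_i\}]}{a_i},\qquad C_i=\int p_ia_ih_i\,dF=\mathbb E\big[(\gamma_i-b_i^0)(Z_i-z_i)^++b_i^0(z_i-Z_i)^+\big].\tag{4}$$
The function $h_i(v)$ is the risk premium on score $v$. The constant $C_i>0$ measures the direct cost of over- and under-enrollment.

**Theorem 2.** *Fix a regular market and a set $J$. A $J$-equilibrium exists for all small $\sigma>0$. As $\sigma\to0$, uniformly over $J$-equilibria, $P_i$ has expected enrollment $q_i-\sigma z_i+o(\sigma)$ and uses a threshold $b_i^0+\sigma\tau_i(v)+o(\sigma)$. Here $\tau_i=\ell_i+\mathbf 1\{i\in J\}h_i$, and the constants $\ell_i$ are the unique solution of*
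$$\langle a_i\tau_i\rangle_i-\sum_{k\ne i}\langle p_id_{ik}\tau_k\rangle_k=z_i,\qquad i=1,\dots,m.\tag{5}$$
*The payoffs are*
$$\mathcal U_i=\mathcal U_i^0-\sigma C_i+\sigma\sum_{k\ne i}\langle S_id_{ik}\tau_k\rangle_k+o(\sigma).\tag{6}$$
*A clearinghouse that implements a stable matching in each state gives $P_i$ the expected payoff $\mathcal U_i^0+o(\sigma)$.*

We make two remarks. First, Eq. (6) contains only the rivals' thresholds. An agent's choice between CDM and the oracle affects its own payoff at first order only because the rivals recalibrate.

Second, Eqs. (5) and (6) are linear. Hence there are constants $\Gamma_{ik}$, independent of $J$, such that $P_i$ loses $\sigma\Gamma_{ik}+o(\sigma)$ when $P_k$ switches from the oracle to CDM. These constants record who pays for fairness.

## 4 Properties of the Cost: Incidence, Welfare and Size

A market is *symmetric* if the agents share $q$, $\gamma$ and $G$, and the law of $\omega$ is invariant under relabeling the agents.

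In a given state, $P_i$ is *at least as popular* as $P_k$ if every ranking with $P_i$ above $P_k$ is at least as probable as the ranking that exchanges them. A market is *popularity-ordered* if, in every state, any two agents are comparable in this sense. This class contains all two-agent markets and the Mallows model with a random center. It also contains the Plackett–Luce model with random weights, which underlies the three-agent example of Dai and Jordan (2021a).

In a symmetric market we drop the agent index. When all agents pull with probability $p$, we write
$$a(p)=\frac1m\sum_{j=1}^m(1-p)^{j-1},\qquad y(p)=pa(p)=\frac{1-(1-p)^m}{m},\qquad d(p)=\frac{|a'(p)|}{m-1}.$$
Thus $y$ is one agent's expected enrollment per arm, and $d_{ik}=d$.

### 4.1 Incidence

In a symmetric market, let $\Gamma_{\rm own}=\Gamma_{ii}$ and $\Gamma_{\rm rival}=\Gamma_{ik}$ for $k\ne i$. The first-order cost to each agent when all agents turn fair is $\Gamma=\Gamma_{\rm own}+(m-1)\Gamma_{\rm rival}$.

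**Theorem 3.** *(a) In every regular market with two agents, all four constants $\Gamma_{ik}$ are strictly positive.*

*(b) In a regular symmetric market, let $\bar h=\langle y'h\rangle/\langle y'\rangle$ and $\delta=\langle pd(h-\bar h)\rangle/\langle y'+mpd\rangle$. Then*
$$\Gamma_{\rm own}=(m-1)\delta\langle Sd\rangle,\qquad \Gamma_{\rm rival}=\langle Sd(h-\bar h)\rangle-\delta\langle Sd\rangle,\qquad \Gamma=(m-1)\langle Sd(h-\bar h)\rangle.\tag{7}$$
*If the market is popularity-ordered, then $\Gamma_{\rm own}>0$ and $\Gamma>0$.*

With two agents, or in a symmetric popularity-ordered market, every agent therefore prefers every oracle equilibrium to every CDM equilibrium when $\sigma$ is small. The difference has order exactly $\sigma$, whereas the bound of Theorem 1 has order $\sigma^2$.

### 4.2 Welfare of Agents and Arms

The next result needs neither small uncertainty nor regularity. We call a symmetric profile *interior* if $0<p(v)<1$ on a set of scores of positive probability.

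**Theorem 4.** *Consider a symmetric popularity-ordered market and any $\sigma\in[0,1]$. A symmetric oracle equilibrium exists. Take any interior one, and any different profile in which all agents use a common cutoff and match at least as many arms. Then the following hold.*

*(a) Every agent has a strictly larger payoff in the oracle equilibrium.*

*(b) In every state and for every $1\le j<m$, strictly more arms obtain one of their $j$ favorite agents under the cutoff.*

Thus a common cutoff can give agents the oracle's payoff only by leaving more arms unmatched. Although each oracle agent seeks only to reduce its own enrollment risk, the result resembles an agreement to compete less for the best arms.

### 4.3 The Role of the Fit Distribution

Define the index
$$\rho=\sup_{0<x<1}\frac{g(x)R(x)}{\bar G(x)^2}.$$
The condition $\rho\le1$ says that $R$ is log-concave. Equivalently, the mean excess fit $R(x)/\bar G(x)$ is nonincreasing. This holds whenever $g$ is log-concave (Bagnoli and Bergstrom, 2005), and uniform fits have $\rho=1/2$. On the other hand, $\rho\ge g(0)\,\mathbb E e$, so $\rho$ is large when many fits are close to zero and a substantial fraction are high.

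**Theorem 5.** *Fix $G$, and let $\mathcal M$ be the class of regular, symmetric, popularity-ordered markets with fit distribution $G$. Then*
$$\sup_{\mathcal M}\ \Gamma/C=\rho .$$
*Moreover, the following are equivalent.*

*(i) $\rho\le1$.*

*(ii) $\Gamma_{\rm rival}>\Gamma_{\rm own}$ in every market in $\mathcal M$.*

*(iii) In every market in $\mathcal M$ and for every $\sigma\in[0,1]$, each interior symmetric oracle equilibrium that matches a mass of at least $mq$ arms pays each agent at most $\mathcal U^0$.*

*If $\rho>1$, some market in $\mathcal M$ has the following property for all small $\sigma>0$. Every oracle equilibrium matches more arms than the clearinghouse and pays every agent strictly more, while every CDM equilibrium pays every agent strictly less than the clearinghouse.*

We make two remarks. First, under (i), an agent that turns fair bears less than a fraction $1/m$ of the agents' total first-order loss. Second, when $\rho>1$, softer competition can outweigh the entire cost of uncertainty. All agents then oppose a clearinghouse, although all would favor it if they were required to be fair.

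## 5 Examples

**Example 1 (The rival pays four times as much).** Take two symmetric agents, uniform scores and fits, and $q=1/3$. Let the fraction of arms preferring $P_1$ under $\omega$ be uniform on $[0,1]$. Then $b^0=1$, $p=v$, $S=v^2/2$ and $d=1/2$. Up to a common positive factor,
$$h=\frac{v}{1-v/2},\qquad C=\frac13,\qquad \bar h=6-8\ln2,\qquad \delta=6\ln2-4 .$$
For every penalty $\gamma>2$, Eq. (7) gives
$$\frac{\Gamma_{\rm own}}C=\frac{3\ln2-2}{2}\approx0.040,\qquad \frac{\Gamma_{\rm rival}}C=\frac{25\ln2-17}{2}\approx0.164 .$$

**Example 2 (The sign can reverse with three agents).** Let $s_1,s_2,s_3$ be independent and uniform on $[0,1]$, and let $\omega$ give the ranking $(i,j,k)$ probability $(1+s_j-s_k)/6$. The state affects only second and third choices. Take uniform fits, scores uniform on $[0,1/4]$, and the quota for which $b^0=1/3$.

This market is regular and symmetric, with $p\in[2/3,11/12]$. The premium $h$ is a positive multiple of $p(1-p)/a(p)$. Its derivative has the sign of $1-2p+2p^2/3$, which is negative on this range. The covariance argument of Appendix A.5 then gives $\Gamma<0$, so all three agents gain when all are required to be fair. Hence the popularity condition cannot be dropped from Theorem 3(b).

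## 6 Discussion

We have shown that evaluating a fair admission rule against fixed rivals can miss the leading term of its cost. In symmetric popularity-ordered markets with log-concave fits, that term falls mainly on the other agents.

The analysis assumes a continuum of arms whose rankings are independent of their attributes. The comparisons with CDM equilibria are asymptotic in $\sigma$. Theorem 4 holds for all $\sigma$, but it covers a symmetric CDM equilibrium only when that equilibrium matches at least as many arms as the oracle. It would be interesting to determine the signs of $\Gamma_{ik}$ in tiered markets, and to learn whether agents that repeatedly retrain on finite data approach these equilibria.

## Appendix A. Technical Proofs

Let $T_i:[0,1]\to[0,1]$ be the inverse of $\bar G_i$. We repeatedly use Chebyshev's covariance inequality: two nondecreasing functions of a random variable have nonnegative covariance. The covariance is positive if both increase strictly on an open interval containing two points of the support.

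### A.1 Proof of Lemma 1: The Oracle

For a given $p_i$, it is uniquely optimal to pull the best fits at each score. The payoff is then the minimum over $0\le\phi\le1$ of
$$\mathcal L(p_i,\phi)=\int a_i\int_0^{p_i(v)}(v+T_i(x))\,dx\,dF-\gamma_i\mathbb E[\phi(N_i-q_i)].$$
This function is norm-continuous, strictly concave in $p_i$, and affine in $\phi$. Both variables range over weakly compact convex subsets of $L^2$ spaces. The minimax theorem (Sion, 1958) gives a saddle point, and strict concavity makes its first coordinate unique. Optimizing pointwise in each variable shows that the saddle points are characterized by Eq. (3).

Finally, $\zeta_i\ge-a_i$ and $\mathbb E\zeta_i=0$ imply $\mathbb E\zeta_i^+=\mathbb E\zeta_i^-\le a_i$. Hence $|t_i-\lambda_i|=\gamma_i\sigma|\mathbb E[\zeta_i\phi_i]|/a_i\le\gamma_i\sigma$. ∎

### A.2 Proof of Theorem 1: A Single Agent

Let $p^*$ and $N^*$ belong to the oracle. By Lemma 1 and continuity, some cutoff within $\gamma_i\sigma$ of $\lambda_i$ has the same expected enrollment. Let $\hat p$ and $\hat N$ belong to this cutoff.

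A cutoff maximizes the first term of Eq. (2) among strategies with its expected enrollment, so it suffices to compare penalties. We have $|\hat p-p^*|\le2\|g_i\|_\infty\gamma_i\sigma$. Also $\mathbb E|\zeta_i|\le1/2$, because $a_i+\zeta_i\in[0,1]$. The difference $\hat N-N^*=\sigma\int(\hat p-p^*)\zeta_i\,dF$ has mean zero. Thus the penalty rises by at most
$$\gamma_i\mathbb E(\hat N-N^*)^+=\tfrac12\gamma_i\mathbb E|\hat N-N^*|\le\tfrac12\|g_i\|_\infty\gamma_i^2\sigma^2 .\qquad∎$$

### A.3 Proof of Theorem 2: Market Equilibrium

The proof has six steps.

**Step 1.** We study the demand map. By (R1), $D$ is continuously differentiable near $b^0$. Its derivative at $b^0$ is $-M$, where $M_{ii}=\langle a_i\rangle_i$ and $M_{ik}=-\langle p_id_{ik}\rangle_k\le0$ for $k\ne i$.

Differentiating the identity $\sum_ip_ia_i=1-\prod_i(1-p_i)$ shows that column $k$ of $M$ sums to $\langle\prod_{i\ne k}(1-p_i)\rangle_k$. This is positive by (R1). A strictly diagonally dominant matrix with this sign pattern is invertible, and its inverse is nonnegative.

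The solution $b^0$ is unique. Suppose that $b\ne b^0$, and let $K=\{i:b_i>b_i^0\}$. If $K$ is empty, (R1) shows that $b$ matches strictly more arms than $b^0$. Otherwise, every arm matched within $K$ under $b$ is also matched within $K$ under $b^0$. By (R1), a positive mass of arms have exactly one offer under $b^0$, from an agent in $K$, and lose it under $b$. In both cases $D(b)\ne q$.

By compactness and the invertibility of $M$, for bounded $b$,
$$D(b)=q+O(\sigma)\quad\Longrightarrow\quad b=b^0+O(\sigma).\tag{8}$$

**Step 2.** We show that equilibria are close to $b^0$. Note that $|N_i-\mathbb EN_i|\le\sigma$ in every state. If $\mathbb EN_i>q_i+\sigma$, then raising the threshold to drop a small positive mass of arms is profitable, since $\gamma_i>2$. If $\mathbb EN_i<q_i-\sigma$, then lowering it is profitable, unless all arms are already pulled. So any best response, of either kind, satisfies
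$$\mathbb EN_i\le q_i+\sigma,\qquad\text{and}\qquad \mathbb EN_i\ge q_i-\sigma\ \text{ unless }p_i\equiv1.\tag{9}$$

For small $\sigma$, no agent pulls all arms in equilibrium, because total enrollment would then be $1>\sum_iq_i+m\sigma$. Hence $|\mathbb EN_i-q_i|\le\sigma$.

For $i\notin J$, let $\lambda_i$ denote the cutoff. Lemma 1 gives $D(\lambda)=q+O(\sigma)$. By Eq. (8), all thresholds are $b_i^0+O(\sigma)$. It follows that, uniformly in the state,
$$N_i=\mathbb EN_i+\sigma Z_i+O(\sigma^2).$$

**Step 3.** We identify the over-enrollment event. We claim that
$$\mathbb P(N_i>q_i)-O(\sigma)\le b_i^0/\gamma_i\le\mathbb P(N_i\ge q_i)+O(\sigma).\tag{10}$$
For $i\in J$, this follows from Eq. (3) and $\lambda_i=b_i^0+O(\sigma)$.

For $i\notin J$ and a cutoff $b$ near $b_i^0$, write
$$-\frac{\partial N_i}{\partial b}=\int g_i(b-v)\pi_i\,dF=n(b)\,(1+\sigma\xi(\omega,b)),$$
where $n(b)>0$ is the mean of the left side and $\xi$ is bounded. The right derivative of the payoff in $b$ is $-n(b)H(b)$, with
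$$H(b)=b-\gamma_i\mathbb E\big[(1+\sigma\xi)\mathbf 1\{N_i>q_i\}\big].\tag{11}$$
The left derivative has the same form with $\{N_i\ge q_i\}$. The signs of these two derivatives at a maximum give Eq. (10).

Now take any sequence of equilibria with $\sigma\to0$. By Eq. (10) and (R2), every limit point of the bounded sequence $(q_i-\mathbb EN_i)/\sigma$ equals $z_i$. Thus, uniformly in the state,
$$N_i-q_i=\sigma(Z_i-z_i)+o(\sigma).$$
For $i\in J$ we obtain $\phi_i\to\mathbf 1\{Z_i>z_i\}$ almost surely, and so $t_i=\lambda_i+\sigma h_i+o(\sigma)$ uniformly in $v$.

**Step 4.** We derive Eqs. (5) and (6). Pass to a subsequence along which each $(\lambda_i-b_i^0)/\sigma$ converges, say to $\ell_i$. Since $F$ has no atoms at $b_k^0-1$ or $b_k^0$, dominated convergence shows that the equilibrium pulling probabilities are
$$\tilde p_k=p_k-\sigma g_k(b_k^0-v)\tau_k+o(\sigma)\quad\text{in }L^1(F).$$
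The mean acceptance probabilities are therefore
$$\tilde a_i=a_i+\sigma\sum_{k\ne i}d_{ik}\,g_k(b_k^0-v)\tau_k+o(\sigma).$$
Substituting into $\int\tilde p_i\tilde a_i\,dF=q_i-\sigma z_i+o(\sigma)$ gives Eq. (5). This system in $\ell$ has matrix $M$, so its solution is unique and the whole sequence converges.

Because $t_i=b_i^0+O(\sigma)$, we have $\mathbb E[(u_i-b_i^0)\mathbf 1\{u_i\ge t_i\}\mid v]=S_i+O(\sigma^2)$. Hence
$$\mathcal U_i=b_i^0(q_i-\sigma z_i)+\int\tilde a_iS_i\,dF-\sigma\gamma_i\mathbb E(Z_i-z_i)^++o(\sigma).$$
Since $C_i=b_i^0z_i+\gamma_i\mathbb E(Z_i-z_i)^+$, this is Eq. (6). The sequence of equilibria was arbitrary, so the errors are uniform.

**Step 5.** We treat the clearinghouse. Azevedo and Leshno (2016) show that stable matchings of a continuum market exist. They also show that these are exactly the matchings generated by cutoffs at which each enrollment is at most the quota, with equality when the cutoff is positive.

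Here a zero cutoff would match all arms, so all quotas are filled. By Eq. (8), the cutoffs in state $\omega$ satisfy $b(\omega)=b^0+O(\sigma)$. Expanding $N_i=q_i$ then gives $b(\omega)-b^0=\sigma M^{-1}Z+o(\sigma)$ uniformly. As in Step 4, the payoff in this state is
$$\mathcal U_i^0+\sigma\int\zeta_iS_i\,dF+\sigma\sum_{k\ne i}\langle S_id_{ik}\rangle_k(M^{-1}Z)_k+o(\sigma).$$
Both first-order terms have mean zero.

**Step 6.** We prove existence. The vector $x=M^{-1}\mathbf 1$ has positive entries. Let $I_i=[b_i^0-\eta x_i,\,b_i^0+\eta x_i]$. By Step 1 and (R1), we can fix $\eta>0$ so small that:

- $D(b^0+\eta x)<q<D(b^0-\eta x)$ in every coordinate;
- on $I_i$, the map $b\mapsto g_i(b-\cdot)$ is Lipschitz into $L^1(F)$, and its integral is bounded away from zero.

For $i\in J$, let $X_i$ be the set of 1-Lipschitz thresholds with values in $I_i$. For $i\notin J$, let $X_i=I_i$. These sets are convex and compact in the uniform norm. Fix rivals' thresholds in these sets, and let $\sigma$ be small.

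A best response of $P_i$ has a threshold that varies by $O(\sigma)$ across scores. If the threshold exceeded $I_i$ somewhere, monotonicity would give
$$\mathbb EN_i\le D_i(b^0+\eta x)+O(\sigma)<q_i-\sigma .$$
This contradicts Eq. (9), since pulling all arms gives $\mathbb EN_i\ge D_i(b^0-\eta x)>q_i$. If the threshold fell below $I_i$ somewhere, we would similarly get $\mathbb EN_i>q_i+\sigma$. Moreover, by Eqs. (1) and (3), an oracle threshold is $O(\sigma)$-Lipschitz. Thus best responses lie in $X_i$.

For $i\in J$, the thresholds in $X_i$ that induce the unique optimal $p_i$ form a convex set, because $\bar G_i$ is monotone. For $i\notin J$, consider Eq. (11). The event $\{N_i>q_i\}$ shrinks as $b$ grows, $1+\sigma\xi$ is nonnegative, and $\xi$ is uniformly Lipschitz in $b$. Therefore
$$H(b')-H(b)\ge(1-O(\sigma))(b'-b)\qquad\text{for }b<b'\text{ in }I_i,$$
and the best cutoff is unique.

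Payoffs are continuous on $\prod_iX_i$. The best-response correspondence on this compact convex set thus has a closed graph and nonempty convex values. Any such correspondence has a fixed point (Glicksberg, 1952). ∎

### A.4 Thresholds in Symmetric Markets

Let $\mu_{ij}$ be the probability under $\omega^\sigma$ that $P_i$ is ranked $j$th, and let $\mu_i=(\mu_{i1},\dots,\mu_{im})$. In a symmetric profile,
$$\pi_i=\sum_j\mu_{ij}(1-p)^{j-1},\qquad N_i=c\cdot\mu_i,\qquad c_j=\int p(1-p)^{j-1}dF .$$
The vector $c$ is nonincreasing, and it is strictly decreasing if the profile is interior.

In Eq. (3) we may replace $\phi_1$ by its conditional mean $\phi(\mu_1)$ given $\mu_1$. The threshold then equals $t_\beta(p(v))$, where
$$t_\beta(p)=\frac{\gamma}{a(p)}\sum_j\beta_j(1-p)^{j-1},\qquad \beta_j=\mathbb E[\mu_{1j}\phi(\mu_1)].$$
Note that $t_\beta(0)=\gamma\mathbb E\phi$.

**Lemma 2.** *Let the market be symmetric and popularity-ordered.*

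*(a) If $c_1>\dots>c_m$ and $\mathbf 1\{c\cdot\mu>x\}\le\phi(\mu)\le\mathbf 1\{c\cdot\mu\ge x\}$ for some $x$, then $\beta_1\ge\dots\ge\beta_m\ge0$.*

*(b) For any $\beta_1\ge\dots\ge\beta_m\ge0$, the function $t_\beta$ is a power series in $y\in[0,1/m)$ with nonnegative coefficients. It is strictly increasing unless it is constant.*

*Proof.* Fix a state and $j<m$. Let $W_{ik}$ be the probability that $P_i$ is ranked $j$th and $P_k$ is ranked next. Then
$$\sum_i\phi(\mu_i)(\mu_{ij}-\mu_{i,j+1})=\sum_{i<k}(W_{ik}-W_{ki})\big(\phi(\mu_i)-\phi(\mu_k)\big).$$
Since $\bar\omega$ is uniform, $\omega^\sigma$ inherits the popularity comparisons of $\omega$. If $W_{ik}>W_{ki}$, then $P_i$ must be at least as popular as $P_k$. Pairing the rankings that differ by an exchange of these two agents gives
$$c\cdot\mu_i-c\cdot\mu_k\ge(W_{ik}-W_{ki})(c_j-c_{j+1})>0,$$
so $\phi(\mu_i)\ge\phi(\mu_k)$. Every term in the sum over pairs is therefore nonnegative. Taking expectations gives $m(\beta_j-\beta_{j+1})\ge0$.

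For (b), set $\beta_{m+1}=0$ and sum by parts:
$$y\,t_\beta=\gamma\sum_{j=1}^m(\beta_j-\beta_{j+1})\big[1-(1-my)^{j/m}\big].$$
Each bracket is a power series in $y$ with nonnegative coefficients and no constant term. Dividing by $y$ proves the claim. ∎

### A.5 Proof of Theorem 3: Incidence

Subtract the systems (5) for $J=\{1\}$ and $J=\emptyset$, and denote the differences again by $\tau_k$. They solve Eq. (5) with right side zero. The functions $\tau_1-h_1$ and $\tau_k$, $k\ne1$, are constant. By Eq. (6),
$$\Gamma_{i1}=\sum_{k\ne i}\langle S_id_{ik}\tau_k\rangle_k .$$

**Part (a).** With two agents, $d_{12}$ and $d_{21}$ are positive constants and $a_1=1-d_{12}p_2$. The function $\zeta_1$ is a random multiple of $p_2$. Hence $h_1$ is a multiple of $p_2/a_1$, and the multiple is positive because $C_1>0$. The system reads
$$\langle a_1\tau_1\rangle_1=\tau_2\langle p_1d_{12}\rangle_2,\qquad \tau_2\langle a_2\rangle_2=\langle p_2d_{21}\tau_1\rangle_1 .$$

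The functions $\tau_1$, $p_2/a_1$ and $S_2/a_1$ are nondecreasing in $v$, and strictly increasing on the interval in (R1). Apply Chebyshev's inequality under the weight $a_1g_1(b_1^0-v)\,dF$. With $\kappa=\langle p_2d_{21}\rangle_1/\langle a_1\rangle_1$, it gives
$$\tau_2\langle a_2\rangle_2>\kappa\langle a_1\tau_1\rangle_1=\kappa\,\tau_2\langle p_1d_{12}\rangle_2 .$$
The column sums of $M$ are positive, so $\kappa<1$ and $\langle p_1d_{12}\rangle_2<\langle a_2\rangle_2$. It follows that $\tau_2>0$.

Thus $\Gamma_{11}=\tau_2\langle S_1d_{12}\rangle_2>0$ and $\langle a_1\tau_1\rangle_1>0$. A second application of Chebyshev's inequality gives $\Gamma_{21}=\langle S_2d_{21}\tau_1\rangle_1>0$. Exchanging the agents gives the other two signs.

**Part (b).** We have $a=y'+(m-1)pd$ and $\langle y'(h-\bar h)\rangle=0$. Substitution then shows that the system is solved by
$$\tau_1=h-\bar h-(m-1)\delta,\qquad \tau_k=\delta\quad(k\ne1).$$
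This gives Eq. (7).

Next, the function
$$\frac d{y'}=\frac1{m(m-1)}\sum_{j=1}^{m-1}j(1-p)^{j-m}$$
increases with $p$. So $pd/y'$ and $Sd/y'$ increase strictly on $(b^0-1,b^0)$, which carries all the mass of $\langle\cdot\rangle$. Up to positive factors, $\delta$ and $\Gamma$ are the covariances of these two functions with $h$, under the weight $y'g(b^0-v)\,dF$.

In a popularity-ordered market, apply Lemma 2 with $\sigma=1$, the vector $c$ generated by $b^0$, and $\phi=\mathbf 1\{Z>z\}$. This is allowed because $Z=c\cdot\mu_1-q$. We obtain $h=t_\beta(p)-t_\beta(0)$. Since $C>0$, this function is not zero, so it increases strictly with $p$. Both covariances are therefore positive. ∎

### A.6 Proof of Theorem 4: Welfare

**Step 1.** We prove existence. Let $\mathcal K=\{\beta:1/m\ge\beta_1\ge\dots\ge\beta_m\ge0\}$. For $\beta\in\mathcal K$, Lemma 2(b) shows that the equation $p=\bar G(t_\beta(p)-v)$ has a unique solution. The solution is continuous in $(\beta,v)$, and so it defines a continuous vector $c(\beta)$.

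Let $\Xi(c)$ be the subdifferential of the convex function $c\mapsto\mathbb E(c\cdot\mu_1-q)^+$. It consists of the vectors $\mathbb E[\mu_1\phi(\mu_1)]$ with
$$\mathbf 1\{c\cdot\mu>q\}\le\phi(\mu)\le\mathbf 1\{c\cdot\mu\ge q\}.$$
It has convex values and a closed graph. By Lemma 2(a), it meets $\mathcal K$ when $c$ is strictly decreasing. By taking limits, it also does so when $c$ is nonincreasing. Kakutani's theorem gives $\beta\in\Xi(c(\beta))\cap\mathcal K$. By Lemma 1, the corresponding profile is an oracle equilibrium.

**Step 2.** We bound the difference in payoffs. Let $p^*$ be an interior symmetric oracle equilibrium, and fix its $\phi$, $\lambda$ and $t=t_\beta$. Define
$$\Phi_v(p)=a(p)\int_0^p(v+T(x))\,dx-y(p)t(p).$$
Since $(N-q)^+\ge\phi(N-q)$, every symmetric threshold profile $p$ satisfies
$$\mathcal U(p)\le\lambda q+\int\Phi_v(p(v))\,dF,\tag{12}$$
with equality at $p^*$. Using $\int_0^pT=pT(p)+R(T(p))$, we compute
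$$\Phi_v'(p)=y'\,[v+T(p)-t(p)]-\big[\,|a'|R(T(p))+y\,t'(p)\big].$$

Define $\Psi$ on $[0,1/m]$ by letting $\Psi(y(p))$ be the integral of the last bracket from $0$ to $p$. Then
$$\Psi'(y)=\frac{|a'|}{y'}R(T(p))+y\frac{dt}{dy}.$$
The first term is nonnegative and strictly increasing, by the formula for $d/y'$ in Appendix A.5. The second is nonnegative and nondecreasing by Lemma 2. So $\Psi$ is increasing and strictly convex.

The function $v+T(p)-t(p)$ decreases in $p$, and $p^*=\bar G(t(p^*)-v)$. Therefore $p^*(v)$ maximizes $\Phi_v(p)+\Psi(y(p))$ over $[0,1]$. By Eq. (12),
$$\mathcal U(p^*)-\mathcal U(p)\ge\int\big[\Psi(y(p))-\Psi(y(p^*))\big]dF.\tag{13}$$

**Step 3.** We compare with the cutoff. Let $\hat p=\bar G(b-v)$, and write $\hat y=y(\hat p)$ and $y^*=y(p^*)$. By hypothesis, $\int(\hat y-y^*)\,dF\ge0$. Since the profiles differ, $\hat p>p^*$ on a set of positive mass. Let $y_\circ<1/m$ be the infimum of $y^*$ on $\{\hat p>p^*\}$.

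If $\hat p(v)>p^*(v)$ and $\hat p(v')<p^*(v')$, then $t(p^*(v'))<b<t(p^*(v))$, so $p^*(v')<p^*(v)$. Hence, wherever the profiles differ, either $y_\circ\le y^*<\hat y$ or $\hat y<y^*\le y_\circ$.

Let $f$ be increasing and strictly convex on $[0,1/m]$, and differentiable on $[0,1/m)$. It follows that
$$\int[f(\hat y)-f(y^*)]\,dF>f'(y_\circ)\int(\hat y-y^*)\,dF\ge0 .$$
Taking $f=\Psi$ and using Eq. (13) proves (a).

Whatever its ranking, an arm obtains one of its $j$ favorite agents with probability $1-(1-p)^j=1-(1-my)^{j/m}$. For $j<m$, this is increasing and strictly convex in $y$, which proves (b). ∎

### A.7 Proof of Theorem 5: The Fit Distribution

**Step 1.** We prove the upper bound. On marginal scores we have $g(b^0-v)S\le\rho p^2$. Also $p|a'|=a-y'\le a$. By Appendix A.5, $h\ge0$ and $\bar h>0$. Thus
$$\Gamma<\langle S|a'|h\rangle\le\rho\int pah\,dF=\rho C .$$

**Step 2.** We prove sharpness. Let $s$ be uniform on the simplex of probability vectors. Let $\omega$ rank $P_i$ first with probability $s_i$ and order the other agents uniformly. This model is symmetric and popularity-ordered, and
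$$\zeta_i=\frac m{m-1}\Big(s_i-\frac1m\Big)(1-a(p)).$$
So $h$ is a positive multiple of $(1-a)/a$. The multiple, and with it $\gamma$, cancels from $\Gamma/C$. We set it to one when computing this ratio.

Fix $x\in(0,1)$ and let $p_x=\bar G(x)$. For small $\eta>0$, give mass $1-\eta$ to the score $0$ and mass $\eta$ to the score $1-\eta-x$. Choose the quota for which $b^0=1-\eta$. The market is regular.

At score $0$, the quantities $p$ and $h$ are $O(\eta)$, and $S=O(\eta^2)$. Since $g(1)>0$, we also have $\bar h=O(\eta)$. Therefore
$$\Gamma=\eta\,g(x)R(x)|a'(p_x)|h(p_x)+O(\eta^2),\qquad C=\eta\,p_xa(p_x)h(p_x)+O(\eta^2).$$
As $\eta\to0$,
$$\frac\Gamma C\to\frac{g(x)R(x)}{\bar G(x)^2}\Big(1-\frac{y'(p_x)}{a(p_x)}\Big).$$
Finally, $y'(p_x)/a(p_x)\le m(1-p_x)^{m-1}\to0$ as $m\to\infty$. So the supremum equals $\rho$.

**Step 3.** We show that (i) and (ii) are equivalent. By Eq. (7),
$$\Gamma_{\rm rival}-\Gamma_{\rm own}=\langle Sd(h-\bar h)\rangle-m\delta\langle Sd\rangle .$$
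The derivative of $R/\bar G$ is $gR/\bar G^2-1$. Under (i), $S/p$ is therefore nondecreasing in $v$. Chebyshev's inequality under the weight $pd\,g(b^0-v)\,dF$ gives
$$\langle Sd(h-\bar h)\rangle\ge\langle Sd\rangle\frac{\langle pd(h-\bar h)\rangle}{\langle pd\rangle}>m\delta\langle Sd\rangle,$$
where the last inequality uses $\delta>0$ and $\langle y'\rangle>0$. This proves (ii).

If $\rho>1$, choose $0<x'<x<1$ with $R(x')/\bar G(x')<R(x)/\bar G(x)$. Use the preferences of Step 2, equal masses at the scores $0$ and $x-x'$, and the quota for which $b^0=x$. For a positive function $f$, let $\theta_f$ be the share of $\langle f\rangle$ contributed by the higher score. Then $\Gamma_{\rm rival}-\Gamma_{\rm own}$ has the sign of
$$(\theta_{Sd}-\theta_{y'})-\frac{\langle mpd\rangle}{\langle y'+mpd\rangle}(\theta_{pd}-\theta_{y'}).$$
As $m\to\infty$, $y'$ vanishes exponentially and $m(m-1)d\to p^{-2}$. The expression tends to $\theta_{S/p^2}-\theta_{1/p}$. This is negative because $S/p$ is smaller at the higher score. Hence (ii) fails.

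**Step 4.** We show that (i) implies (iii). Take an equilibrium $p^*$ as in (iii), and write $t$ for its threshold at score $v$. By Lemma 2, $t\ge\lambda$. The common cutoff $\lambda$ therefore gives expected enrollment at least $\mathbb EN\ge q$. By the uniqueness of $b^0$, we obtain $\lambda\le b^0$.

Let $\Lambda(x)=a(\bar G(x))R(x)$. Equality in Eq. (12) and the definition of $\mathcal U^0$ give
$$\mathcal U=\lambda q+\int\Lambda(t-v)\,dF,\qquad \mathcal U^0=b^0q+\int\Lambda(b^0-v)\,dF .$$
Under (i), the derivative $\Lambda'=|a'|gR-y(\bar G)$ lies in $[-y(\bar G),0]$ almost everywhere.

Let $V=\{v:t<b^0\}$ and $N_V=\int_Vp^*\pi\,dF\le N$. The bounds on $\Lambda'$ give
$$\mathcal U-\mathcal U^0+(b^0-\lambda)q\le\int_Vy(p^*)(b^0-t)\,dF=\mathbb E[N_V(b^0-\gamma\phi)].\tag{14}$$

Put $\alpha=\gamma(b^0-\lambda)/(\gamma-\lambda)\in[0,\gamma]$, so that
$$b^0-\gamma\phi=\alpha(1-\phi)-(\gamma-\alpha)(\phi-\mathbb E\phi).$$
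We have $\mathbb E[N_V(\phi-\mathbb E\phi)]=\gamma^{-1}\int_Vy(p^*)(t-\lambda)\,dF\ge0$. Also $N_V\le q$ whenever $\phi<1$. The right side of Eq. (14) is thus at most $\alpha q\,\mathbb E(1-\phi)=(b^0-\lambda)q$. Hence $\mathcal U\le\mathcal U^0$.

**Step 5.** Suppose that $\rho>1$. By Step 2, we can fix a market of that form with $m\ge3$, $\eta<1/9$ and $\Gamma>C$. In this market,
$$\mathbb P(Z>0)=(1-1/m)^{m-1}\le4/9 .$$
So $z=0$ at the penalty $\gamma_0=b^0/\mathbb P(Z>0)$, and $\gamma_0>2$. For $\gamma$ slightly below $\gamma_0$, the quantile $z$ is negative and arbitrarily close to zero.

Let $\chi=\langle S|a'|\rangle/\langle y'\rangle>0$, which does not depend on $\gamma$. For $J=\emptyset$, Eq. (5) gives $\tau=z/\langle y'\rangle$. By Theorem 2, the payoffs in CDM and oracle equilibria are, respectively,
$$\mathcal U^0+\sigma(\chi z-C)+o(\sigma)\qquad\text{and}\qquad \mathcal U^0+\sigma(\chi z+\Gamma-C)+o(\sigma).$$
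The constants $\Gamma$ and $C$ are continuous in $\gamma$. For $\gamma$ slightly below $\gamma_0$, the first coefficient is therefore negative and the second is positive.

The clearinghouse pays $\mathcal U^0+o(\sigma)$ and matches a mass $mq$. Every oracle equilibrium matches a mass $mq-m\sigma z+o(\sigma)>mq$. This proves the last assertion of the theorem.

Finally, a symmetric oracle equilibrium exists by Theorem 4, and it is interior for small $\sigma$ by Theorem 2. So (iii) fails when $\rho>1$. ∎
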